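# How Far Must a Mobile Server Travel? Tight Bounds for Mobilized Federated Learning via Random Flights

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobilized federated learning the server is a vehicle that must drive to a client in order to communicate with it. This paper asks how far it must drive to reach a squared stationarity residual $\omega$. The $n$ clients sit at known, fixed positions and hold $L$-smooth nonconvex losses with initial gap $\Delta$. The server receives exact gradients and chooses its own route. Put $N=L\Delta/\omega$.

For a shared model and clients placed arbitrarily in a square of side $R$, one full tour plus $O(RN)$ expected travel suffices. The same algorithm makes the optimal number $O(n+\sqrt nN)$ of gradient queries. On the unit grid the optimal travel is $\Theta(n+\sqrt nN)$. Confining the vehicle to a tree of H-shaped roads changes worst-case tour lengths by only a constant factor, yet raises the optimum to $\Theta(n+\sqrt nN\log n)$. With hard proximity constraints of any positive tolerance and a worst-case feasible start, the optimum is $\Theta(nN)$ hops on every connected graph of bounded degree. The lower bounds hold for large $n$ and $N$, in high dimension, against all randomized algorithms whose query budget is independent of the dimension.

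## 1 Introduction

Federated Learning (FL) trains models on data that remain with the clients. Where no network infrastructure exists, Parsons, Dou, Du, Song and Lu [1] propose mounting the server on a vehicle. Their algorithm, RWSADMM, moves the vehicle by a random walk and personalizes through hard constraints on neighboring models. They state a complexity of $O\big(\omega^{-1}\ln^2 n/(1-\lambda_2)^2\big)$ moves, where $1-\lambda_2$ is the spectral gap of the walk. Two questions decide how far such a bound can be improved. a) A vehicle can be steered, so how much of the cost is due to the walk and how much to the terrain? b) What do the proximity constraints add?

For instance, consider a relief vehicle serving $n$ teams in a square region of side $R$. Gradient descent needs a tour of all teams at every step, which can have length of order $R\sqrt n$. Variance reduction needs only a random sample of about $\sqrt n$ teams, but touring that sample can still take order $Rn^{1/4}$. We show that an average of $O(R)$ per step is enough, however many teams there are and wherever they stand.

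This paper makes three contributions, all for static clients at known positions and smooth nonconvex losses. First, for a shared model in open terrain, we give **an algorithm whose travel per step does not depend on the number of clients**. It also makes an optimal number of queries, and its travel is optimal on the grid. Second, we construct **a road network on which an extra factor $\log n$ is necessary and sufficient**, and we find the exact worst-case order for graphs of a given diameter. Third, on bounded-degree graphs, we show that **hard proximity constraints force the equivalent of a full tour per gradient step** in the worst case, even with unrestricted communication inside each neighborhood.

## 2 Related Work

Two lines of work lead to these questions, and a third supplies our tools.

**FL with a moving token.** The analysis in [1] follows Walkman [2]. Even [3] improved the rate for a shared model to one governed by the hitting time, and proved a lower bound for Markov sampling. Powell and Lyu [4] allow arbitrary recurrent routes and replace the hitting time by the average time needed to reach a client. Both quantities are at least of order $n$ when one client is visited per hop. For personalized FL, communication lower bounds are known for convex penalty formulations [10, 11]. Those bounds concern rounds in which all clients take part.

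**Variance reduction and its limits.** SPIDER [5] and PAGE [6] use $O(n+\sqrt nN)$ queries. Peng, Tang and Jia [8] proved this optimal when each loss is $L$-smooth. These results charge nothing for switching between clients. Our hard instances use hidden chains, as in Carmon et al. [9], and spread each hidden direction over many clients, as in [8]. The bound in Theorem 4.4(b) is essentially that of [8], adapted to our model. For roads we run chains at many geographic scales at once and charge them to disjoint roads. The use of reference points of several ages comes from nested variance reduction [7]. We know of no earlier tight bound on the travel of a steered server for these problems.

**Sampling along lines.** Beck [12] showed that a typical billiard path samples a planar set unusually evenly. Our estimator on lines adapts the multilevel residual method of Krieg [13], who builds on work of Wasilkowski and Woźniakowski. We pass to arbitrary client positions with a Calderón–Zygmund decomposition [15]. The bound on second differences in Lemma B.1 is a discrete relative of Dorronsoro's square-function estimate [14].

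## 3 Random Flight Variance Reduction (RFVR)

We write $\|\cdot\|$ for the Euclidean norm and call $1,2,4,\dots$ *dyadic* integers. The clients form the vertex set $\mathcal V$ of a connected graph $G$. The set $\mathcal N(i)$ consists of $i$ and its neighbors, and $\operatorname{dist}$ is graph distance. With a common tolerance $\epsilon\ge0$, the problem of [1] is

$$\min_{X\in\mathcal C}\ \frac1nF(X),\qquad F(X)=\sum_i f_i(x_i),\qquad \mathcal C=\{X:\ \|x_i-x_j\|_\infty\le\epsilon\ \text{ for all edges } ij\}. \tag{1}$$

For $\epsilon>0$ the residual of an output $X$, feasible or not, is

$$\mathcal R(X)=\frac{L^2}{n}\,\big\|X-\Pi_{\mathcal C}\big(X-\nabla F(X)/L\big)\big\|^2,$$

where $\Pi_{\mathcal C}$ is Euclidean projection. For $\epsilon=0$ the output is one shared model $x$, and the same formula gives $\mathcal R=\|\nabla f(x)\|^2$ with $f=\frac1n\sum_if_i$.

**Assumption 3.1 (server).** The server knows $G$ and a travel metric on $\mathcal V$, and starts at a client $o$. It may move to any client, paying the distance. While at $i$, it may query any $j\in\mathcal N(i)$ at any point $x$ and receive $f_j(x)$ and $\nabla f_j(x)$. Its decisions may be adaptive and randomized. The total number of queries has a finite bound, which is arbitrary but independent of the model dimension.

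The last condition prevents the server from copying an entire loss function in one visit. Our algorithms query only the client at which they stand. Travel is counted in *hops* when the metric is $\operatorname{dist}$. We write $\operatorname{tour}(S)$ for the length of a shortest closed route through $o$ and $S$.

### 3.1 Algorithm

In this subsection $\epsilon=0$. The algorithm works in epochs of $K_0$ steps, where $K_0$ is the least dyadic integer with $K_0\ge\sqrt n$. At step $s$ the server tours a random set $S_s$. For dyadic $m$ and a positive multiple $a<K_0$ of $m$, define the *window*

$$I_{m,a}=\{a,\dots,a+\lceil m/2\rceil-1\}.$$

**Definition 3.2.** A *$(\Gamma,\Lambda)$-plan*, with $\Lambda\ge1$, consists of independent random seeds $\zeta_1,\dots,\zeta_{K_0-1}$, sets $S_s$ determined by $\zeta_s$, and weights $w^{m,a}\in\mathbb R^n$. The vector $w=w^{m,a}$ is determined by the seeds in $I_{m,a}$ and supported on $\bigcup_{s\in I_{m,a}}S_s$. For all $h\in\mathbb R^n$ and $t<K_0$ we require

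$$\mathbb Ew_i=\frac1n,\qquad \operatorname{Var}\sum_iw_ih_i\le\frac{\Lambda}{m^2}\cdot\frac1n\sum_ih_i^2,\qquad \mathbb E|\operatorname{supp}w|\le\Lambda m^2, \tag{2}$$

$$\sum_{s\le t}\mathbb E\operatorname{tour}(S_s)\le t\,\Gamma,\qquad \operatorname{tour}(\mathcal V)\le K_0\Gamma .$$

Thus about $m$ consecutive trips must be as informative as $m^2$ independent samples, for every $m$ at once. The algorithm has two updates.

**Updating the gradient estimate.** Number the iterates of an epoch from $x_0$. Put $x_s=x_0$ for $s<0$ and $g_i(s)=\nabla f_i(x_s)$. For dyadic $m$ let $a_m=a_m(t)=m\big(\lfloor (t+1)/m\rfloor-1\big)$, and define

$$P_{m,i}(t)=g_i(a_m)+\frac{t-a_m}{m}\big(g_i(a_m)-g_i(a_m-m)\big),\qquad U_{m,i}(t)=P_{m,i}(t)-P_{2m,i}(t).$$

So $P_{m,i}(t)$ extrapolates the current gradient from gradients that are about $m$ steps old. The delay gives the server time to collect them. The estimate is

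$$v_t=\nabla f(x_0)+\sum_{m:\ a_m>0}\ \sum_iw_i^{m,a_m}\,U_{m,i}(t). \tag{3}$$

**Updating the model.** Set $x_{t+1}=x_t-\eta v_t$.

Appendix A gives the full procedure.

## 4 Theoretical Analysis

**Assumption 4.1 (losses).** Each $f_i:\mathbb R^p\to\mathbb R$ has an $L$-Lipschitz gradient. A starting point $X^0\in\mathcal C$ is given, with $F(X^0)-\inf_{\mathcal C}F\le n\Delta$.

An algorithm *solves* (1) if $\mathbb E\mathcal R\le\omega$ on all such instances in all dimensions $p$. The *travel complexity* $\mathcal T$ is the infimum, over these algorithms, of the worst-case expected travel. Throughout, $n$ and $N=L\Delta/\omega$ exceed suitable constants. All constants are universal, except that they may depend on a degree bound $d$ where one is assumed.

The first lemma reduces optimization to planning, and the second supplies plans.

**Lemma 4.2.** Let $\epsilon=0$. Given a $(\Gamma,\Lambda)$-plan with $\Lambda=O(1)$, RFVR solves (1) with expected travel at most $\operatorname{tour}(\mathcal V)+O(\Gamma N)$ and with $O(n+\sqrt nN)$ expected queries.

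**Lemma 4.3.**

(a) Clients at any distinct points of a square of side $R$, with Euclidean travel, admit an $(O(R),O(1))$-plan.

(b) In any metric, let $\tau(b)=\max_{|S|\le b}\operatorname{tour}(S)$. There is a $(\Gamma,1)$-plan with $\Gamma=\sum_{\text{dyadic }m\le K_0}\tau(m^2)/m$.

**Theorem 4.4 (open terrain).** Let $\epsilon=0$.

(a) For any placement of the clients in a square of side $R$, with Euclidean travel,
$$\mathcal T\le\operatorname{tour}(\mathcal V)+O(RN).$$
This is achieved with $O(n+\sqrt nN)$ expected queries.

(b) If $G$ has maximum degree at most $d$ and distinct clients are at travel distance at least 1, then $\mathcal T=\Omega(n+\sqrt nN)$. The same lower bound holds for expected queries.

In particular, on the $\sqrt n\times\sqrt n$ unit grid, with Euclidean travel or hops, $\mathcal T=\Theta(n+\sqrt nN)$.

We next restrict the vehicle to roads. Let $n=4^J$, place the clients at the centers of the unit cells of $[0,2^J]^2$, and let $G$ be the grid. In each dyadic square of side $2^{j+1}$, for $0\le j<J$, draw a letter H from three bars of length $2^j$. Its crossbar is centered at the center of the square, and its four tips are the centers of the quadrants. The union of these letters is the *H-tree*. Along it, the worst tour of $b\le n$ clients has length $O(\sqrt{nb})$, the same order as in open terrain.

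**Theorem 4.5 (roads).** Let $\epsilon=0$.

(a) If travel is measured along the H-tree, then $\mathcal T=\Theta(n+\sqrt nN\log n)$.

(b) If $G$ has diameter at most $D$ and travel is counted in hops, then $\mathcal T=O(n+\sqrt{nD}\,N)$. For $8\le D\le n/2$, some tree attains this order.

Part (a) shows that the worst-case tour lengths $\tau(b)$ do not determine $\mathcal T$ up to constants. In the plane, the same straight flights serve all scales. On the H-tree, each scale has its own roads and must be paid for separately.

**Theorem 4.6 (personalization).** Let $G$ have maximum degree at most $d$, and count travel in hops. For every $\epsilon>0$,
$$\mathcal T=\Theta(nN).$$
If $\epsilon\le\sqrt\omega/L$, the lower bound holds already for instances with $X^0=0$.

**Communication Complexity.** A query sends one vector and returns one gradient. On the grid, RFVR is therefore optimal in travel and in queries simultaneously. For a shared model, the grid needs no more hops, up to constants, than the best bounded-degree graph, although its spectral gap is of order $1/n$.

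**Communication Comparison.** The table gives the coefficient of $N$ in the number of hops on the grid. The first row uses the residual of [1], a subgradient of an augmented Lagrangian, and serves only for orientation.

| Method | Problem | Coefficient of $N$ |
|---|---|---|
| RWSADMM, stated bound [1] | (1) | $n^2\ln^2n$ |
| Guarantees of [3, 4] | $\epsilon=0$ | at least of order $n$ |
| SPIDER [5], batches of size $\sqrt n$, shortest tours | $\epsilon=0$ | $O(n^{3/4})$ |
| Optimum (Theorem 4.4) | $\epsilon=0$ | $\Theta(\sqrt n)$ |
| Optimum (Theorem 4.6) | $\epsilon>0$ | $\Theta(n)$ |

## 5 Conclusion and Future Work

For a shared model, a steered server in open terrain needs on average a bounded number of crossings of the region per gradient step. Roads can add a logarithmic factor, and proximity constraints on the grid add a factor $\sqrt n$. The constants in Lemma 4.3(a) are very large, and we report no experiments. Our upper bounds assume exact gradients and static clients. It remains open to handle moving clients and to determine $\mathcal T$ up to constants for every metric.

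## Appendix A. RFVR: Algorithm

**Algorithm 1.** Set $B=450\sqrt\Lambda$, $\eta=1/(2BL)$ and $K=\lceil4BN\rceil$. Divide $K$ steps into epochs of length $K_0$, the last possibly shorter. In each epoch:

1. Draw fresh seeds, which fixes all sets and weights. Tour $\mathcal V$ and compute $\nabla f(x_0)$.
2. At step $t\ge1$, tour $S_t$. For each window $I_{m,a}$ containing $t$, query each visited client in $\operatorname{supp}w^{m,a}$ at $x_a,x_{a-m},\dots,x_{a-4m}$, unless this was already done for that window.
3. At every step $t\ge0$, form $v_t$ by (3) and set $x_{t+1}=x_t-\eta v_t$.

Return one of the $K$ points from which a step was taken, chosen uniformly.

## Appendix B. RFVR: Convergence Analysis

The proof of Lemma 4.2 has three steps.

1. The levels $m$ in (3) use disjoint windows, so their errors are orthogonal.
2. Each level involves only second differences, whose total size over all levels is bounded without a logarithmic loss.
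3. The resulting error is absorbed by the descent inequality.

**Lemma B.1.** Let $g:\mathbb Z\to\mathbb R^p$ have finitely many nonzero increments, and put $D_{m,a}=g(a)-2g(a-m)+g(a-2m)$. Then

$$\sum_{m\text{ dyadic}}\ \sum_{a\in m\mathbb Z}\frac{\|D_{m,a}\|^2}{m}\le24\sum_s\|g(s)-g(s-1)\|^2 .$$

*Proof.* The vector $m^{-1/2}D_{m,a}$ is the pairing of the increment sequence with
$$\chi_{m,a}=m^{-1/2}\big(1_{(a-m,a]}-1_{(a-2m,a-m]}\big).$$
It suffices to bound the norm of the Gram matrix of these functions.

Let $m'\le m$. Then $\chi_{m,a}$ is constant on each half of the support of $\chi_{m',a'}$. Their inner product is therefore $\sqrt{m'}$ times the jump of $\chi_{m,a}$ at $a'-m'$. The three jumps of $\chi_{m,a}$ have sizes $m^{-1/2}(1,2,1)$. Summing absolute inner products over $a$, or over $a'$, gives at most $4\sqrt{m'/m}$. Every absolute row sum of the symmetric Gram matrix is thus at most $4\sum_{j\in\mathbb Z}2^{-|j|/2}<24$. ∎

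**Proof of Lemma 4.2.** Fix an epoch and condition on the earlier ones. The definition of $a_m$ gives

$$a_1=t,\qquad m-1\le t-a_m\le2m-2,\qquad a_{2m}\in\{a_m-m,\ a_m-2m\}.$$

Hence $I_{m,a_m}$ ends by step $t$, and $I_{2m,a_{2m}}$ ends before step $a_m$. Also, $U_{m,i}(t)$ involves only $g_i(a_m-jm)$ for $0\le j\le4$. So (3) is computable from the queries made, and $x_{t+1}$ depends only on the seeds up to $\zeta_t$. By (2) and induction, all iterates are square integrable.

*Step 1.* We have $P_{1,i}(t)=g_i(t)$, and $P_{m,i}(t)=g_i(0)$ whenever $a_m\le0$. Telescoping gives

$$v_t-\nabla f(x_t)=\sum_{m:\ a_m>0}\ \sum_i\big(w_i^{m,a_m}-\tfrac1n\big)U_{m,i}(t).$$

The vectors $U_{m,i}(t)$, and all terms with larger $m$, are determined by the seeds before $a_m$. The weights $w^{m,a_m}$ are independent of those seeds. The terms for different $m$ are therefore orthogonal. Applying (2) to each coordinate,

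$$\mathbb E\|v_t-\nabla f(x_t)\|^2\le\frac\Lambda n\sum_i\sum_m\frac{\mathbb E\|U_{m,i}(t)\|^2}{m^2}.$$

*Step 2.* Fix $i$, and extend $g=g_i$ as a constant beyond the end of the epoch. As a combination of the five values $g(a_m-jm)$, the vector $U_{m,i}(t)$ has coefficients of total absolute value at most 10. It vanishes when $g$ is affine. Subtracting the affine extrapolation through $j=0,1$ from $g(a_m-jm)$ leaves $\sum_{l=0}^{j-2}(j-1-l)D_{m,a_m-lm}$. Consequently

$$\|U_{m,i}(t)\|^2\le2700\sum_{l=0}^2\|D_{m,a_m-lm}\|^2 .$$

Each value of $a_m$ occurs for at most $m$ values of $t$. Lemma B.1, smoothness and $2700\cdot3\cdot24\le450^2$ now give

$$\sum_t\mathbb E\|v_t-\nabla f(x_t)\|^2\le B^2L^2\sum_t\mathbb E\|x_{t+1}-x_t\|^2. \tag{4}$$

*Step 3.* Smoothness gives the standard inequality

$$f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x_{t+1}-x_t\|^2+\frac\eta2\|v_t-\nabla f(x_t)\|^2 .$$

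We have $\frac1{2\eta}-\frac L2\ge\frac\eta2B^2L^2$. By (4), the last two terms have nonpositive expected sum over each epoch. Summing over all epochs yields $\mathbb E\mathcal R\le2\Delta/(\eta K)\le\omega$.

The expected travel is at most
$$\lceil K/K_0\rceil\operatorname{tour}(\mathcal V)+K\Gamma\le\operatorname{tour}(\mathcal V)+2K\Gamma .$$
An epoch makes at most $n+\sum_{m<K_0}(K_0/m)\,5\Lambda m^2=O(n)$ queries in expectation, and there are $\lceil K/K_0\rceil$ epochs. ∎

## Appendix C. RFVR: Route Analysis

Lemma 4.3(a) is proved in three steps.

1. For the uniform measure, $k$ random segments give variance $O(k^{-2})$.
2. For arbitrary client positions, the construction is repeated inside crowded squares. These have small total area, so the expected length stays bounded.
3. The weights are thinned to reduce the number of queries.

Identify opposite sides of the unit square. A *flight* is the path $z+u\mathbf e$, $0\le u\le1$, where the point $z$ and the unit vector $\mathbf e$ are independent and uniform. We write $\nu(h)$ for the integral of $h$ against a measure $\nu$, and $\int h$ for the Lebesgue integral.

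**Lemma C.1.** Let $k,\gamma\ge1$ be integers. Then $k$ independent flights determine a signed measure $\nu$ on their union such that, for every bounded real Borel function $h$,

$$\mathbb E\nu(h)=\int h,\qquad \operatorname{Var}\nu(h)\le\frac{2^{14}\gamma^4}{k^2}\int h^2,\qquad \mathbb E|\nu|(|h|)\le e^{1/(2\gamma)}\int|h| .$$

*Proof.* Let $\lambda$ be arclength on one flight, so that $\mathbb E\lambda(h)=\int h$. Put $A=128\gamma^2$. If $k<A$, take $\nu=\lambda$; all three claims hold, the second by Jensen's inequality. Assume from now on that $k\ge A$.

For $\xi\in\mathbb Z^2$ put $\langle\xi\rangle=1+\|\xi\|_\infty$. The average of $\min\{1,(\pi\,\xi\cdot\mathbf e)^{-2}\}$ over $\mathbf e$ is at most $2/(\pi\|\xi\|)$ when $\xi\neq0$. Parseval's identity in $z$ therefore gives, also for complex $h$,

$$\mathbb E|\lambda(h)|^2\le2\sum_\xi\frac{|\hat h(\xi)|^2}{\langle\xi\rangle}. \tag{5}$$

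For every integer $\varrho\ge1$ and every $\xi'\in\mathbb Z^2$,

$$\sum_{\langle\xi\rangle\le\varrho}\frac1{\langle\xi-\xi'\rangle}\le8\varrho,\qquad \sum_{\langle\xi\rangle\le\varrho}\frac1{\langle\xi\rangle\langle\xi-\xi'\rangle}\le\frac{16\varrho}{\langle\xi'\rangle}. \tag{6}$$

The first sum is largest at $\xi'=0$, where it is bounded by counting square shells. The second bound follows from the first and $\langle\xi'\rangle\le\langle\xi\rangle+\langle\xi-\xi'\rangle$.

Take the largest $j$ with $A(2^{j+1}-1)\le k$. For $0\le i\le j$, let $\lambda_i$ be the average arclength measure of a separate batch of $A2^i$ flights. Let $\Pi_i$ project onto the frequencies with $\langle\xi\rangle\le2^i$. Define

$$q_0=0,\qquad q_{i+1}=q_i+\Pi_i\big((h-q_i)\lambda_i\big),\qquad \nu(h)=\int q_{j+1}.$$

*Mean and variance.* Put $r_i=h-q_i$ and $b_i=\mathbb E\sum_\xi|\hat r_i(\xi)|^2/\langle\xi\rangle$. If $\langle\xi\rangle>2^i$, then $\hat r_{i+1}(\xi)=\hat h(\xi)$. Otherwise, given the earlier batches, $\hat r_{i+1}(\xi)$ has mean zero. By (5), its conditional second moment is at most

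$$\frac2{A2^i}\sum_{\xi'}\frac{|\hat r_i(\xi')|^2}{\langle\xi-\xi'\rangle}.$$

By (6), $b_{i+1}\le2^{-i}\int h^2+b_i/4$. Since $b_0\le\int h^2$, induction gives $b_i\le4\cdot2^{-i}\int h^2$. The error $\int h-\nu(h)$ equals $\hat r_{j+1}(0)$. It has mean zero and variance at most $4^{-j}\int h^2/16$. As $k<A2^{j+2}$, this is at most $A^2k^{-2}\int h^2$.

*Total variation.* Define $\phi_j=1$ and $\phi_{i-1}=\Pi_{i-1}(\phi_i-\phi_i\lambda_i)$. Since $\Pi_i\phi_i=\phi_i$ and $\Pi_{i-1}q_i=q_i$,

$$\int\phi_iq_{i+1}=\lambda_i(\phi_ih)+\int\phi_{i-1}q_i,$$

where the last term is absent for $i=0$. Hence $\nu=\sum_i\phi_i\lambda_i$, a real signed measure on the flights.

The function $\phi_i$ is independent of $\lambda_i$. So (5) and (6) give $\mathbb E\int\phi_{i-1}^2\le(8/A)\,\mathbb E\int\phi_i^2$. The law of $\phi_i$ is translation invariant, and therefore $\mathbb E|\phi_i(z)|\le(4\gamma)^{-(j-i)}$ at every $z$. Summing over $i$ gives the factor $(1-\frac1{4\gamma})^{-1}\le e^{1/(2\gamma)}$. ∎

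**Lemma C.2.** Let $\mu$ be a finitely supported probability measure in a half-open square of side $R$, and let $\gamma\ge1$ be an integer. There is a random connected finite union of segments $\mathcal S$ that contains the boundary of the square and has expected length at most $14R$. For every $k\ge1$, $k$ independent copies of $\mathcal S$ determine weights $w$ on the support points lying in their union, with

$$\mathbb Ew=\mu,\qquad \mathbb E|w_i|\le e^{1/\gamma}\mu_i,\qquad \operatorname{Var}w(h)\le\frac{2^{49}\gamma^8}{k^2}\,\mu(h^2).$$

*Proof.* Rescale to $R=1$. We induct, for all $\gamma$ simultaneously, on the least depth at which dyadic subsquares separate the support points. If there is only one point, join it to the boundary and take $w=\mu$.

Otherwise put $M=2^{29}\gamma^4$. Consider the maximal dyadic subsquares $Q$ whose side $r_Q$ satisfies $\mu(Q)>8Mr_Q^2$. They are proper, disjoint, and cover the support. Maximality and disjointness give

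$$\mu(Q)\le32Mr_Q^2,\qquad \sum_Qr_Q^2\le\frac1{8M}. \tag{7}$$

Let $\mathcal S_Q$ be given by induction for the conditional measure $\mu_Q$ on $Q$, with parameter $2\gamma$.

A flight meets $Q$ with a probability $p_Q$ satisfying
$$r_Q/3\le p_Q\le2r_Q .$$
For the upper bound, given $\mathbf e$, the relevant starting points have area at most $r_Q^2+\sqrt2r_Q$. For the lower bound, a unit segment meets at most two integer translates of the small square $Q$. Thus $\lambda(Q)\le3r_Q$, while $\mathbb E\lambda(Q)=r_Q^2$.

*The set.* Take the boundary and two independent flights. Join each flight to the boundary by a segment of length at most $1/2$ if necessary. Whenever one of the flights meets a square $Q$, add $M$ independent copies of $\mathcal S_Q$. A flight that meets $Q$ also meets its boundary, so the union is connected. By (7), its expected length is at most

$$7+\sum_Q4r_Q\cdot M\cdot14r_Q\le14 .$$

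*The weights.* Given $k$ copies, apply Lemma C.1 to their $k$ first flights to obtain $\nu$. Let $k_Q$ count how many of all $2k$ flights meet $Q$, and let $w^Q$ be the weights from the resulting $Mk_Q$ copies of $\mathcal S_Q$. Set

$$W_Q=\mu(Q)\,\nu(Q)/r_Q^2,\qquad w=\sum_{Q:\ k_Q\ge1}W_Q\,w^Q .$$

Note that $W_Q=0$ when $k_Q=0$. Given the $2k$ flights, the vectors $w^Q$ are independent with means $\mu_Q$. For $i\in Q$ we obtain
$$\mathbb E|w_i|\le e^{1/(2\gamma)}\mu(Q)\cdot e^{1/(2\gamma)}\mu_Q(i)=e^{1/\gamma}\mu_i .$$

The conditional mean of $w(h)$ is $\nu(\bar h)$, where $\bar h=\sum_Q\mu(Q)r_Q^{-2}\mu_Q(h)1_Q$. We have $\int\bar h=\mu(h)$ and, by (7), $\int\bar h^2\le32M\mu(h^2)$. So $w$ is unbiased, and

$$\operatorname{Var}\nu(\bar h)\le2^{48}\gamma^8k^{-2}\mu(h^2).$$

It remains to bound the expected conditional variance. Let $Y$ count the second flights that meet $Q$. It is binomial with parameters $(k,p_Q)$ and independent of $W_Q$. If $W_Q\ne0$, then $k_Q\ge1+Y$. Moreover,

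$$\mathbb E(1+Y)^{-2}\le\min\Big\{1,\ \mathbb E\frac2{(Y+1)(Y+2)}\Big\}\le\min\Big\{1,\ \frac{18}{k^2r_Q^2}\Big\}.$$

Lemma C.1 gives $\mathbb EW_Q^2\le\mu(Q)^2\big(1+2^{14}\gamma^4/(kr_Q)^2\big)$. Multiplying these bounds and using (7),

$$\mathbb E\Big[\frac{W_Q^2}{k_Q^2};\ k_Q\ge1\Big]\le\frac{(18+2^{14}\gamma^4)\,\mu(Q)^2}{k^2r_Q^2}\le\frac{2^{20}\gamma^4M\mu(Q)}{k^2}.$$

By induction, the expected conditional variance is at most

$$\sum_Q\frac{2^{20}\gamma^4M\mu(Q)}{k^2}\cdot\frac{2^{49}(2\gamma)^8}{M^2}\,\mu_Q(h^2)=2^{48}\gamma^8k^{-2}\mu(h^2).$$

Adding the two contributions completes the induction. ∎

**Proof of Lemma 4.3.** (a) Enlarge the square slightly so that it can be taken half-open. Apply Lemma C.2 to the uniform measure on the clients, with $\gamma=1$. Let $S_s$ be the set of clients on the $s$-th independent copy of $\mathcal S$. Joining $o$ to the boundary and traversing each segment twice gives $\mathbb E\operatorname{tour}(S_s)=O(R)$. Also, any $n$ points in the square have a tour of length $O(R\sqrt n)$ [16].

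For the window $I_{m,a}$, take the weights $w$ from its $k=\lceil m/2\rceil$ copies. Keep client $i$ independently with probability $\pi_i=\min\{1,m^2|w_i|\}$ and give it weight $w_i/\pi_i$. Include these coins in $\zeta_a$. The mean is unchanged, and the expected support size is at most $em^2$. The variance increases by at most

$$m^{-2}\sum_i\mathbb E|w_i|\,h_i^2\le em^{-2}\mu(h^2).$$

Thus (2) holds with $\Lambda=2^{52}$.

(b) Let $m_s$ be the largest dyadic divisor of $s$, and let $S_s$ be the set obtained from $m_s^2$ independent uniform draws of a client. Let $w^{m,a}$ be the empirical measure of the first $m^2$ draws at step $a$. Then (2) holds with $\Lambda=1$. At most $t/m$ steps $s\le t$ have $m_s=m$, and $\operatorname{tour}(\mathcal V)=\tau(K_0^2)$. This gives both travel conditions. ∎

**Proof of the upper bounds in Theorems 4.4–4.6.** Theorem 4.4(a) follows from Lemmas 4.2 and 4.3(a). On the grid, hop distance is at most $\sqrt2$ times Euclidean distance.

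On the H-tree, $b$ clients and $o$ are connected using at most $\min\{b+1,4^{J-j-1}\}$ letters of length $3\cdot2^j$, for each $j$. Summing over $j$ gives $\tau(b)=O(\sqrt{nb})$. Hence $\operatorname{tour}(\mathcal V)=O(n)$, and Lemma 4.3(b) gives $\Gamma=O(\sqrt n\log n)$.

For diameter at most $D$, we have $\tau(b)\le\min\{(b+1)D,\,2n\}$. Hence $\Gamma\le\sum_m\min\{2mD,\,2n/m\}=O(\sqrt{nD})$.

For Theorem 4.6, run projected gradient descent with step $1/L$ and one tour of at most $2n$ hops per step. A step from $X$ decreases $F/n$ by at least $\mathcal R(X)/(2L)$. So among the first $\lceil2N\rceil$ iterates, one has $\mathcal R\le\omega$, and the server can identify it. ∎

## Appendix D. Lower Bound Analysis

The argument has three steps.

1. We build chains of hidden vectors. The residual stays large until the last vector of a chain is found.
2. Each vector can be found only after its predecessor, and only by querying enough of the clients that hold it.
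3. We run many chains in disjoint coordinates and add up the travel they require.

### D.1 Links and chains

Fix $\theta\ge1$. Let $\psi$ be a smooth radial function, nonincreasing in the radius, equal to 1 for $\|x\|\le1/4$ and to 0 for $\|x\|\ge1/2$. Let $\rho(x)=\sigma(\|x\|)\,x/\|x\|$, where $\sigma$ is smooth and concave, $\sigma(r)=r$ for $r\le3\theta$, and $\sigma(r)=4\theta$ for $r\ge5\theta$. Then $\|\rho\|\le4\theta$, and the Jacobian is symmetric with $0\preceq D\rho\preceq I$. Define a *link* by

$$\ell(x',x;u',y)=\psi(x'-u')\,\big(4\theta^2+\langle y,\rho(x)\rangle\big).$$

Its Hessian in $(x',x)$ has norm $O(\theta^2(1+\|y\|))$, in every dimension. If $\|y\|\le\theta$, then $0\le\ell\le8\theta^2$, and $-\nabla_{x'}\ell=c\,(x'-u')$ for some $c\ge0$. In the first link of a chain, the factor $\psi$ is replaced by 1.

Write $[y]_i$ for the tuple with $y$ in position $i$ and zeros elsewhere.

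**Lemma D.1.** Let $\mathcal K$ be a closed convex set of tuples, and let $i,j$ be positions, possibly equal. Let $\|y\|\le\theta$. Suppose the projection $W$ of $[y]_i$ onto $\mathcal K$ satisfies $\|W_i\|\le\theta$, and put $u=W_j$. If $Z\in\mathcal K$, $\|Z_j-u\|>1/4$, $c\ge0$, and $\zeta$ is in the normal cone of $\mathcal K$ at $Z$, then

$$g=Z-[D\rho(Z_i)y]_i+c\,[Z_j-u]_j+\zeta$$

has norm greater than $1/4$.

*Proof.* The quantities $\langle W-[y]_i,Z-W\rangle$, $c\|Z_j-u\|^2$ and $\langle\zeta,Z-W\rangle$ are nonnegative. Therefore

$$\langle g,Z-W\rangle\ge\|Z-W\|^2+\big\langle(I-D\rho(Z_i))y,\ Z_i-W_i\big\rangle .$$

If $\|Z_i\|\le3\theta$, the last term vanishes and $\|g\|\ge\|Z-W\|>1/4$. Otherwise $\|Z-W\|\ge2\theta$, and $\|g\|\ge\|Z-W\|-\theta\ge1$. ∎

A *chain* has coordinate blocks $x_1,\dots,x_T$, each divided into $b$ sub-blocks. Sub-block $a$ of block $t$ has a *key* $z_{t,a}$, uniform among $M$ known orthonormal vectors of that sub-block. All keys are independent, and
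$$u_t=b^{-1/2}\sum_az_{t,a}.$$
Each key has a known set of *holders*, and no client holds two keys of one block. Keys enter a client's loss only through links $\ell(x_{t-1},x_t;u_{t-1},y)$, where $y$ is a known multiple of the key it holds in block $t$. Coordinates may first undergo a known, client-dependent translation and rescaling.

A chain is *completed* if the query sequence contains $T$ successive stretches, the $t$-th of which reaches holders of more than half the keys of block $t$.

**Lemma D.2.** Fix an algorithm and finitely many chains in disjoint coordinates. For large $M$, with probability at least $3/4$, every output model satisfies $\|x_T-u_T\|\ge1/2$ in every uncompleted chain.

*Proof.* Consider an auxiliary run, in which all blocks are initially closed. In each chain, let $t^*$ be the first closed block before a query. The query releases the queried client's key in block $t^*$, if it has one, and is answered with all links after $t^*$ omitted. When more than half the keys of block $t^*$ have been released, release the rest and declare the block open.

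Answers in this run depend only on released keys. Given the past, the unreleased keys therefore remain independent and uniform.

Say that a point *guesses* a key if $\sqrt b$ times its sub-block is at distance less than $1/\sqrt2$ from that key. At most one of the $M$ candidates can be this close. The numbers of keys, queries and output models are bounded independently of $M$. For large $M$, with probability at least $3/4$, no query or output guesses a key that is unreleased beforehand.

On this event, every query and output satisfies, in every closed block $t$,
$$\|x_t-u_t\|^2\ge\frac b2\cdot\frac1{2b}=\frac14 .$$
All omitted links then vanish together with their gradients, so the auxiliary and true runs coincide. Finally, a chain whose last block is open has been completed. ∎

We use the following consequence twice.

$(\ast)$ *Suppose that on the event of Lemma D.2, $\mathcal R$ is at least $4\omega$ times the fraction of uncompleted chains. Then, for any algorithm that solves (1), some fixed choice of keys makes the expected fraction of completed chains at least $1/2$.*

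Indeed, averaged over the keys, the expected uncompleted fraction is at most $\frac14+\mathbb E\mathcal R/(4\omega)\le\frac12$.

### D.2 A shared model

A *$b$-family* consists of $b$ disjoint groups, each with at least $n/(4b)$ clients. A *sweep* is a stretch of queries that reaches more than half of its groups.

**Lemma D.3.** Let $\epsilon=0$, and fix an algorithm that solves (1).

(a) There is an instance on which each client is queried with probability at least $3/4$.

(b) There is a universal $c_0>0$ with the following property. Take any $H$ families, of sizes $b_1,\dots,b_H$, with $T_j=\lfloor c_0N/\sqrt{b_j}\rfloor\ge1$ for all $j$. On some instance, the expected number of families $j$ that receive $T_j$ successive sweeps is at least $H/2$.

*Proof.* (a) Let every loss be $Lx^2/2$ on $\mathbb R$, with starting point 0. Adding $\pm2n\sqrt\omega\,x$ to the loss of one client $i$ gives two instances with gap $2\omega/L\le\Delta$. If $i$ is never queried, all three runs agree. On that event the residual, averaged over the two signs, is at least $4\omega$. The event therefore has probability at most $1/4$.

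(b) Take $\theta=1$. For one $b$-family, let group $a$ hold the keys $z_{t,a}$, and put

$$F_a(x)=\sum_{t=1}^T\Big(\tfrac12\|x_t\|^2-\ell\big(x_{t-1},x_t;u_{t-1},\sqrt b\,z_{t,a}\big)\Big).$$

Each block occurs in at most two links, so $F_a$ is $\kappa\sqrt b$-smooth for a universal $\kappa$. Links are affine in their last argument. The average $\bar F=\frac1b\sum_aF_a$ thus has the same form, with last argument $u_t$. In particular, $\bar F(0)-\inf\bar F\le8T$.

Suppose $\|x_T-u_T\|>1/4$, and take the first $t$ with $\|x_t-u_t\|>1/4$. The factor $\psi$ in link $t$ equals 1, so

$$\nabla_{x_t}\bar F=x_t-D\rho(x_t)u_t+c\,(x_t-u_t)\quad\text{for some }c\ge0 .$$

Lemma D.1, with one position and no constraint, gives $\|\nabla\bar F\|>1/4$.

Now give family $j$ its own coordinates $x^{(j)}$ and a chain of length $T_j$. Define $\beta_j$ and $s_j>0$ by

$$\beta_j=\frac L{4\kappa\sqrt{b_j}},\qquad \beta_j^2s_j^2=\frac{64\omega}H .$$

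To the loss of each client in its $a$-th group $S$, add

$$\frac n{b_j|S|}\,\beta_js_j^2\,F_a\big(x^{(j)}/s_j\big).$$

Each term is $L$-smooth and different families use disjoint coordinates, so every loss is $L$-smooth. The average loss is the sum over families of $\beta_js_j^2\bar F(x^{(j)}/s_j)$. For $c_0=1/(2048\kappa)$, its gap at 0 is at most $\sum_j8T_j\beta_js_j^2\le\Delta$. On the event of Lemma D.2, each uncompleted chain contributes at least $\beta_j^2s_j^2/16=4\omega/H$ to the residual. Apply $(\ast)$. ∎

**Proof of Theorem 4.4(b).** One stop covers at most $d+1$ clients, so Lemma D.3(a) gives $\Omega(n)$ travel and queries. This suffices when $c_0N<\sqrt n$. Otherwise use the single family of $n$ singletons. Each sweep takes $\Omega(n)$ travel and queries, and $\Omega(N/\sqrt n)$ sweeps occur with probability at least $1/2$. ∎

**Proof of the lower bounds in Theorem 4.5.** (a) Theorem 4.4(b) gives $\Omega(n)$, which suffices when $N\le n^{1/4}$. Assume $N>n^{1/4}$.

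For each integer $j$ with $3J/4\le j<J$, form one group from each dyadic square of side $2^j$, omitting its outermost ring of clients. There are $b_j=4^{J-j}$ groups, each of size $(2^j-2)^2\ge n/(4b_j)$. For large $n$, all these families have $T_j\ge1$.

A group can be queried only from a client inside its square. In the tree, the clients of that square are separated from all others by the half-bar ending at its center, which has length $2^{j-1}$. A sweep must traverse at least $b_j/2$ such half-bars. Hence $T_j$ sweeps use at least

$$\frac{c_0N}{2\sqrt{b_j}}\cdot\frac{b_j}2\cdot2^{j-1}=\frac{c_0}8\,N\sqrt n$$

travel on the half-bars of level $j$. Half-bars of different levels do not overlap, so these costs add. Lemma D.3(b), applied to all $\Omega(\log n)$ levels together, proves the claim.

(b) Put $h=\lfloor D/2\rfloor$ and $b=\lfloor(n-1)/h\rfloor\ge3$. Attach $b$ paths of $h$ vertices to one center, and put any remaining vertices on one shorter path. On each full path, the vertices at depth greater than $h/2$ form a group. Since $n\le2bh$, this is a $b$-family.

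The groups contain at least $n/4$ clients, and one stop covers at most three of them. Lemma D.3(a) thus gives $\Omega(n)$, which suffices when $c_0N<\sqrt b$. Passing from one group to another takes at least $h/2$ hops, so a sweep costs $\Omega(bh)=\Omega(n)$. Lemma D.3(b) gives $\Omega(nN/\sqrt b)=\Omega(\sqrt{nD}\,N)$. ∎

### D.3 Hard proximity constraints

**Proof of the lower bound in Theorem 4.6.** The idea is to give every client its own chain, which advances only when that client and a nearby partner are queried in turn. Tight constraints carry each hidden vector from one to the other.

*The chains.* For $n>d^2+1$, every client $i$ has a partner $i'$ with $\operatorname{dist}(i,i')=3$. Create one chain for each $i$, with $b=1$ and with $T$ blocks in $\mathbb R^{qM}$. Put $h_t=i$ for odd $t$ and $h_t=i'$ for even $t$. Client $h_t$ holds the key $u_t$, which is $q^{-1/2}$ times the indicator of one of $M$ disjoint sets of $q$ coordinates.

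Let $\theta=4(d+1)^3$. In normalized coordinates $Z=(X-X^0)/s$, this chain contributes to the loss of client $v$ the term

$$\beta s^2\Big(\sum_t\tfrac12\|Z_{v,t}\|^2-\sum_{t:\ h_t=v}\ell\big(Z_{v,t-1},Z_{v,t};u_{t-1},\theta_tu_t\big)\Big),$$

where the numbers $\theta_t\le\theta$ are defined below. Choose $\beta=L/\kappa_d$, with $\kappa_d\ge1$ depending only on $d$, so that every loss is $L$-smooth.

*The parameters.* Write $\delta_t(v)=\operatorname{dist}(v,h_t)$. There are two cases.

- If $\epsilon\le\sqrt\omega/L$, take $X^0=0$, $q=\lceil320\omega/(\beta\epsilon)^2\rceil$, $s=\epsilon\sqrt q$, and $\phi_t(v)=(4-\delta_t(v))_+$.
- Otherwise take $s=\sqrt{320\omega}/\beta$ and an integer $q\ge s^2/\epsilon^2$. Let every entry of $X^0_{v,t}$ equal $\epsilon\,(3-\delta_t(v))_+$, and put $\phi_t(v)=1_{\{\delta_t(v)\le3\}}$.

In both cases $X^0$ is feasible and independent of the keys, and $320\omega\le\beta^2s^2\le321\omega$. Set $\theta_t=\sum_v\phi_t(v)\le\theta$. The gap of $F/n$ is at most $8\theta^2T\beta s^2$. It is therefore at most $\Delta$ for $T=\lfloor c_dN\rfloor$, with a suitable $c_d>0$.

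*The projection.* The constraints are entrywise, so the feasible set is a product over blocks. In block $t$, let $\mathcal K$ be the set of feasible normalized tuples, and put $W_v=\phi_t(v)u_t$. In both cases $W\in\mathcal K$ and $W_{h_{t+1}}=u_t$.

Suppose $\phi_t(v)>0$. On the support of $u_t$, the entries of $X^0+sW$ at $h_t$ exceed those at $v$ by exactly $\epsilon\,\delta_t(v)$. This is the largest feasible difference. Since $u_t\ge0$, every $Z\in\mathcal K$ satisfies

$$\big\langle W-[\theta_tu_t]_{h_t},\,Z-W\big\rangle=\sum_v\phi_t(v)\,\big\langle u_t,\ (Z-W)_v-(Z-W)_{h_t}\big\rangle\ge0 .$$

Thus $W$ is the projection of $[\theta_tu_t]_{h_t}$ onto $\mathcal K$. Also $\|W_{h_t}\|\le\theta$, so Lemma D.1 applies with positions $h_t$ and $h_{t+1}$.

*The residual.* Let $X$ be the output, and put $Y=\Pi_{\mathcal C}(X-\nabla F(X)/L)$. The vector $\zeta=L(X-Y)-\nabla F(X)$ is normal to $\mathcal C$ at $Y$, and $\|\nabla F(Y)+\zeta\|\le2L\|X-Y\|$. Hence

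$$5n\,\mathcal R(X)\ge L^2\|X-Y\|^2+\|\nabla F(Y)+\zeta\|^2. \tag{8}$$

Work on the event of Lemma D.2, and consider an uncompleted chain. If $X$ and $Y$ differ by at least $s/4$ in its coordinates, it contributes at least $\beta^2s^2/16$ to the first term of (8).

Otherwise the normalized coordinates $Z$ of $Y$ satisfy $\|Z_{h_{T+1},T}-u_T\|>1/4$. Take the first $t$ with $\|Z_{h_{t+1},t}-u_t\|>1/4$. The factor $\psi$ in link $t$ equals 1. So block $t$ of $\nabla F(Y)+\zeta$ is $\beta s$ times a vector of the form in Lemma D.1. The chain then contributes at least $\beta^2s^2/16$ to the second term of (8).

Since $\beta^2s^2/80\ge4\omega$, the residual is at least $4\omega$ times the fraction of uncompleted chains. By $(\ast)$, on some instance at least $n/2$ chains are completed in expectation.

*The travel.* Completing the chain of $i$ requires $T$ queries that alternate between $i$ and $i'$. The sets $\mathcal N(i)$ and $\mathcal N(i')$ are disjoint. So the server makes at least $T-1$ hops that start in their union, and hence within distance 4 of $i$. Each hop is counted by at most $(d+1)^4$ chains. The expected travel is therefore at least

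$$\frac{n(T-1)}{2(d+1)^4}=\Omega(nN).\qquad∎$$
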